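# POLYNOMIAL-TIME LIPSCHITZ FUNCTIONS AS VALUES OF LINEAR-QUADRATIC DIFFERENTIAL GAMES WITH BOUNDED CONTROLS, WITH AN APPLICATION TO A THEOREM OF DANSKIN

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Minimax, directional derivative, differential game, exact penalty, universality.

## 1. INTRODUCTION

### 1.1. *The question and earlier work*

Danskin's theorem [1] says that a maximum of smooth functions over a compact set has a one-sided derivative at every point and in every direction. Bernhard and Rapaport [2] proved versions of it in Banach spaces, replaced compactness by uniformity, and connected it with the minimax theorem. It is a basic tool of minimax control [3]. We ask what remains of its conclusion when the maximum is replaced by the value of a differential game, and we do so for a very restricted class of games.

*Hypotheses LQ.* The state $X\in\mathbb R^N$ obeys

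$$\dot X=AX+B_1u+B_2v,\qquad u\in U,\quad v\in V, \tag{1.1}$$

where $U$ and $V$ are compact convex polytopes. The player $u$ minimizes, and the player $v$ maximizes,

$$J=G(X(T))+\int_0^T\big[u\cdot F_1(X)+v\cdot F_2(X)\big]\,dt, \tag{1.2}$$

where $F_1,F_2,G$ are affine. All coefficients and all vertices are rational.

Let $\bar J(T,X)$ be the value from the initial state $X$. It is locally Lipschitz. If either player is absent, theorem D2 of [2] gives it directional derivatives. If $J$ is convex in $u(\cdot)$ and concave in $v(\cdot)$, the Von Neumann–Sion theorem provides open-loop saddle points, and the saddle-point form of Danskin's formula [4] applies. Without these assumptions, we prove the following.

**THEOREM 1.** Let $\varphi:[0,1]^m\to\mathbb R$ be Lipschitz and computable in polynomial time. There exist a game satisfying hypotheses LQ, with $A^2=0$ and state $X=(x,z)\in\mathbb R^m\times\mathbb R^{N-m}$, a nonempty open set $\mathscr Z\subset\mathbb R^{N-m}$ and a number $T_0$ such that

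$$\forall T\ge T_0,\quad\forall x\in[0,1]^m,\quad\forall z\in\mathscr Z,\qquad \bar J(T,(x,z))=\varphi(x).$$

The equality is exact, although the game has only finitely many rational coefficients. In section 5 we deduce that, for one such game, Danskin's conclusion fails on a residual subset, of full Hausdorff dimension, of an open set of states. We also characterize the sections of the winning sets of these games.

The dimension $N$ depends on $\varphi$, and the quadratic integrand of (1.2) is indefinite. We make no claim about small dimensions, about generic coefficients, or about costs that are strictly convex–concave in the controls.

Directional derivatives of the value have a long history. Isaacs [5] constructed values from smooth pieces joined along singular surfaces. Subbotin [6] replaced Isaacs' equation by inequalities between directional derivatives. The general theory uses Dini derivatives [7] or viscosity solutions [8], and so does not need to know whether ordinary directional derivatives exist. Evans [9] studied envelope representations for nonconvex Hamiltonians.

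Irregular examples of two kinds are known. With one player, analytic data can produce values that are not subanalytic [10] and chaotic optimal syntheses [11]. However, Danskin's theorem still applies to smooth one-player problems with compact control set, fixed horizon and no constraint on the state. There are also irregular viscosity solutions built from specially designed nonsmooth data or by iteration [12, 13], and Averboukh [14] has studied which functions are values when the dynamics and the terminal cost may be chosen freely. We know of no earlier result of the type of theorem 1 for games with polynomial data.

The proof borrows several ideas from the theory of computation. Encoding stacks by real numbers is due to Moore [15] and Siegelmann and Sontag [16]. Accelerating a computation in a system with piecewise constant velocities is due to Asarin and Maler [17]. Trading memory for an opponent is due to Chandra, Kozen and Stockmeyer [18]. A counterpart for polynomial differential equations, in which the answer appears as a limit in time, is given in [19].

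Those simulations assume that the rules are obeyed exactly. In our games nothing forces a player to obey them, and a violation lasting a short time is almost free. The main work is to show that understating $\varphi(x)$ by an amount $g$ costs at least a fixed multiple of $g$, however small $g$ is. A finite multiplier then makes the penalty exact, in the sense of [20].

### 1.2. *Setting and conventions*

All norms are maximum norms, and $r_\pm=\max(\pm r,0)$. A *piecewise affine* function is continuous and has finitely many affine pieces on polyhedra, with rational data.

Controls are measurable. A strategy is a nonanticipative map from the opponent's controls to one's own. In all our games the two controls enter through separate terms, so Isaacs' condition holds. Hence, by [8],

$$\inf_{\text{strategies of }u}\ \sup_{v(\cdot)}J=\sup_{\text{strategies of }v}\ \inf_{u(\cdot)}J,$$

and this number is the value. (The boundedness assumptions of [8] are met by truncating the data outside the reachable set.) To show that the value is $w$, it therefore suffices to give each player a strategy that guarantees $w$.

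The function $\varphi$ is *computable in polynomial time* [21] if a Turing machine, given $n$ and a dyadic point $x$, returns a rational number within $2^{-n}$ of $\varphi(x)$, in time polynomial in $n$ and in the length of $x$.

After a rational affine change of the payoff, we may assume in sections 3 and 4 that $\varphi$ is 1-Lipschitz with values in $[0,1]$. We extend it to $\mathbb R^m$ by projection onto the cube.

## 2. THE PIECEWISE AFFINE CASE

We first show that piecewise affine running costs may be used freely.

*Hypotheses A.*

A1. The dynamics are (1.1), with rational coefficients. The control $u=(u_\alpha)$ is a probability vector on a finite set of *actions*, and $V=[-1,1]$. The payoff is $G(X(T))+\int_0^T\sum_\alpha u_\alpha L_\alpha(X)\,dt$, with $G$ rational affine and each $L_\alpha$ piecewise affine.

A2. The actions of a subset $\mathscr R$ all have the same cost $L_0$.

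A3. For $X$ in a bounded set $\Omega$ and $T\ge T_0$, each player has a strategy guaranteeing $w(X)$. That of the minimizer uses only actions of $\mathscr R$ until $t=1/2$, and keeps $|\dot X|$ below a constant independent of $X$, $T$ and $v$.

**THEOREM A.** Under hypotheses A, there exist a game satisfying hypotheses LQ, with state $(X,\eta)$, and a nonempty open box $Q$, such that the value is $w(X)$ on $\Omega\times Q$ for all $T\ge T_0$. Its drift matrix is $A$ bordered by zeros.

*Proof.* For each $\alpha\notin\mathscr R$, add a state $\eta_\alpha$ whose velocity the minimizer chooses in $[-R,R]$. Put

$$\Gamma(X,\eta)=L_0(X)+\sum_{\alpha\notin\mathscr R}\big(L_\alpha(X)-L_0(X)-\eta_\alpha\big)_+ .$$

Then

$$\sum_{\alpha\notin\mathscr R}u_\alpha\eta_\alpha+\Gamma(X,\eta)\ \ge\ \sum_\alpha u_\alpha L_\alpha(X). \tag{2.1}$$

Equality holds if $\eta_\alpha\ge L_\alpha-L_0$ for all $\alpha\notin\mathscr R$, with equality whenever $u_\alpha>0$.

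A piecewise affine function becomes convex on adding a large multiple of $\sum_j|a_j|$, where the $a_j=0$ are the hyperplanes bounding its pieces. Thus $\Gamma=\max_i\Gamma_i'+\min_j\Gamma_j''$ with finitely many affine functions. Give the players further controls $v'$ and $u'$, both probability vectors, which do not enter the dynamics. Take as running cost

$$\sum_{\alpha\notin\mathscr R}u_\alpha\eta_\alpha+\sum_ju_j'\Gamma_j''(X,\eta)+\sum_iv_i'\Gamma_i'(X,\eta).$$

This game satisfies hypotheses LQ.

The maximizer keeps his former strategy and places $v'$ on a largest $\Gamma_i'$. By (2.1) he still guarantees $w(X)$.

Choose $Q$ bounded and such that $\eta_\alpha>L_\alpha-L_0$ on $\Omega\times Q$. The minimizer keeps his former strategy and places $u'$ on a smallest $\Gamma_j''$. For $R$ large, A3 allows him to lower each $\eta_\alpha$ to $L_\alpha-L_0$ before $t=1/2$, and to maintain that equality afterwards. Then (2.1) is an equality throughout, and he too guarantees $w(X)$. ■

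## 3. THE DISCRETE GAME

### 3.1. *Digits*

Let

$$w_n=2\cdot2^{-n}64^{-n}-64^{-2n},\qquad\text{so that}\qquad128^{-n}\le w_n\le2\cdot128^{-n}.$$

A *digit* is an element of $\{-128,\dots,128\}^{m+1}$. A word $d_1\dots d_n$ of digits represents the point

$$\zeta_n=\sum_{j=1}^nw_jd_j=(x',c')\in\mathbb R^m\times\mathbb R .$$

Let $\tilde\varphi$ be the computed approximation of $\varphi(x')$ within $128^{-n}$. The word is *admissible* if $c'\ge\tilde\varphi-3\cdot128^{-n}$. Admissibility is decidable in polynomial time, and it implies

$$c'\ge\varphi(x')-4\cdot128^{-n}. \tag{3.1}$$

**LEMMA 1.** For each $x\in[0,1]^m$ there is an infinite sequence of digits all of whose initial words are admissible and satisfy $|(x,\varphi(x))-\zeta_n|\le128^{-n}$.

*Proof of the lemma.* The inequality holds for $n=0$. Given it for $n$, let $d_{n+1}$ be an integer vector nearest to $((x,\varphi(x))-\zeta_n)/w_{n+1}$. This is a digit, and the new remainder is at most $w_{n+1}/2\le128^{-n-1}$. The inequality gives $c'\ge\varphi(x')-2\cdot128^{-n}$, hence admissibility.

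### 3.2. *The machine*

We use the following theorem of [18]. A language decidable in polynomial time is decided by an alternating Turing machine with a read-only input tape and $O(\log n)$ work cells. This means that the choices of the machine are shared between two players: the first can force acceptance of a word of the language, and the second can force rejection of any other word. By adding a step counter, we may assume that all computations halt in polynomially many steps.

Apply this to admissible words, with the minimizer as first player. Represent each tape by two stacks, and each stack by several binary stacks operated in parallel. On a word of length $n$, with $n$ large, all stacks have height at most $2n$.

The data are stored in a vector $Z=(\mu,\omega,s_1,\dots,s_k)$, whose first coordinate $\mu(Z)$ is called its *mass*. A stack with symbols $b_1,b_2,\ldots\in\{1,3\}$, read from the top, is stored as $s=\mu\sum_jb_j4^{-j}$. Pushing and popping $b$ are the linear maps

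$$s\mapsto(s+b\mu)/4,\qquad s\mapsto4s-b\mu .$$

The stack is empty, has top symbol 1, or has top symbol 3, according as

$$s=0,\qquad\mu/4\le s\le\mu/2,\qquad3\mu/4\le s\le\mu. \tag{3.2}$$

The discrete game is played on a finite directed graph. Each arc $e$ carries an invertible rational matrix $M_e$, a cone $\mathscr C_e$ defined by conditions (3.2), and a box $D_e\subset\mathbb R^{m+1}$. The arc is *legal* for $Z$ if $Z\in\mathscr C_e$, and it changes $Z$ into $M_eZ$. Unless stated otherwise, $M_e$ is the identity, $\mathscr C_e$ is the whole space and $D_e=\{0\}$. The rules are these.

1. The play starts with $Z^0=(1,1,0,\dots,0)$ and follows an entrance arc to a node where the maximizer chooses between two arcs, *continue* and *stop*.
2. After *continue*, the minimizer chooses a digit $d$. The corresponding arc pushes $d$ on the input stacks, then divides $\mu$ and all the $s_j$ by 2, and $\omega$ by 64. Its box is $\{d\}$. It returns to the maximizer's node.
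3. The arc *stop* has box $[-1,1]^{m+1}$. It leads to the alternating machine, which is run on the word just written. Each choice of the maximizer is made between two arcs with no condition and identity matrix.
4. The accepting node has a single outgoing arc, a loop. The rejecting node has none.

In every legal play $|Z|=\mu(Z)$. After $n$ digits, $\mu=2^{-n}$ and $\omega=64^{-n}$.

**LEMMA 2.**

(i) In any legal play, the sum of the masses at the starts of the arcs preceding the accepting loop is at most a fixed integer $S$.

(ii) If $Z$ occurs in a legal play and $Z\notin\mathscr C_e$, then $\operatorname{dist}(Z,\mathscr C_e)\ge\mu(Z)/8$.

(iii) Let $n$ be large, and let the maximizer stop after $n$ digits. Every product of consecutive matrices of a legal play then has norm at most $3\cdot16^n$.

*Proof of the lemma.* The masses decrease geometrically until *stop*. After it come polynomially many arcs of mass $2^{-n}$. This gives (i).

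The three ranges in (3.2) are $\mu/4$ apart, which gives (ii).

A product as in (iii) multiplies $\mu$ by some $\theta\le1$, multiplies $\omega$ by a number at most $\theta$, and acts on a stack by $s\mapsto\theta(4^js+\gamma\mu)$. Here $j$ is a difference of heights, so $|j|\le2n$. Since $0\le s\le\mu$ both before and after, $|\gamma|\le1+16^n$. This gives (iii).

## 4. THE CONTINUOUS GAME

### 4.1. *Construction*

Replace each arc by a path of 20 *edges*. The first edge inherits the matrix and the cone of the arc. The others have the identity matrix and no condition. At each node of the maximizer, give the two outgoing edges the signs $\sigma_e=1$ and $\sigma_e=-1$. All other edges have $\sigma_e=0$. The middle vertex $p$ of each path receives the box of the arc, written $D_p$, and all other vertices receive $\{0\}$. Let $e_0$ be the first edge of the entrance arc and $p_0$ its initial vertex.

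The state consists of:

- the parameter $x$, with $\dot x=0$, and a clock $\tau$, with $\dot\tau=1$;
- a scalar $y$, with $\dot y=v\in[-1,1]$;
- a scalar $c$, which is the minimizer's claim for $\varphi(x)$;
- vectors $\xi,\psi\in\mathbb R^{m+1}$;
- a data vector $Y_p$ for each vertex $p$, with mass $\mu_p=\mu(Y_p)$.

The minimizer has several *modes*. In all of them $\dot\xi=\psi$, and he chooses $\dot\psi$ with $|\dot\psi|\le128$. Otherwise they act as follows.

- *Edge* $e=(p,q)$: he chooses $f$ with $\mu(f)=|f|=1$, and $\dot Y_p=-f$, $\dot Y_q=M_ef$. The claim and the other data vectors are constant.
- *Rest*: the claim and all data vectors are constant.
- *Reset*: he chooses $\dot c$, all the $\dot Y_p$, and an additional term in $\dot\xi$, each of norm at most 4.

Each mode offers a polytope of velocities, and we take its vertices as actions. Modes may therefore be mixed. The *weight* of a mode on a time interval is the integral of the total probability given to its actions.

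For $e=(p,q)$ put $Z_e=Y_p+M_e^{-1}Y_q$. This vector is constant in mode $e$. The modes have the costs

$$
\begin{aligned}
\ell_e&=\sum_{r\ne p,q}|Y_r|+\operatorname{dist}(Z_e,\mathscr C_e)+\big(\sigma_ey+\mu(Z_e)\big)_-+(1-\tau)_+\qquad(e\ne e_0),\\
\ell_{e_0}&=\sum_{r\ne p,q}|Y_r|+|Z_{e_0}-Z^0|+|\xi|+|\mu_q-\tau|,\\
\ell_{\rm rest}&=\sum_r|Y_r|+(1-\tau)_+,\qquad\qquad\ell_{\rm reset}=\tau_+ .
\end{aligned}
$$

Let $T_1=80S+1$ and $\kappa_p=\big(\min\{\mu_p,\sum_r\omega(Y_r)\}\big)_+$. Every mode also pays

$$\ell_*=\Big(\sum_p(\mu_p)_-+\operatorname{dist}\Big(\psi,\sum_p\kappa_pD_p\Big)-\tau_-\Big)_++\min\big\{|\xi-(x,c)|,\ (\tau-T_1)_+\big\}.$$

All these functions are nonnegative and piecewise affine. Let $\pi$ be $\ell_*$ plus the average of the mode costs under the minimizer's control. The payoff is

$$J=c(T)+\Lambda P,\qquad P=\int_0^T\pi\,dt,$$

where the integer $\Lambda$ will be chosen later.

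The set $\Omega$ consists of the states with $x\in[0,1]^m$ whose other coordinates are within a small distance $\rho$ of a reference point. At that point $\tau=-1$, $Y_{p_0}=Z^0$, and everything else is zero. Put $T_0=T_1+9$. From now on, times are read on the clock $\tau$.

### 4.2. *The minimizer*

**THEOREM G1.** If $\rho$ is small, then from each state of $\Omega$ and for $T\ge T_0$, the minimizer can ensure $P=0$ and $c(T)=\varphi(x)$, by a strategy of the kind required in A3.

*Proof.* Using reset, he brings $c$ to $\varphi(x)$, and $Y,\xi,\psi$ to their reference values, along straight lines and by time $-1/2$. He stays there until time 0. For $\rho$ small, the term $\tau_-$ keeps $\ell_*$ equal to zero.

He then follows a legal play. He crosses an edge $e=(p,q)$ with data $Z$ by taking $f=Z/\mu(Z)$ for a time $\mu(Z)$. This empties $p$ and leaves $M_eZ$ at $q$. At a node of the maximizer he takes an edge with $\sigma_ey\ge0$. Since $|\dot y|\le1$, we have $\sigma_ey+\mu(Z)\ge0$ during the whole crossing. He writes the digits of lemma 1, and after *stop* he forces acceptance.

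While passing through a vertex $p$ he keeps $\psi=\kappa_pd$, with $d\in D_p$ fixed. At a middle vertex, $\mu_p$ rises to $\mu$ and returns to 0 at unit speed. Hence

$$\int\kappa_p\,d\tau=2\mu\omega-\omega^2 .$$

The $j$th digit therefore adds $w_jd_j$ to $\xi$. If *stop* comes after $n$ digits, he takes $d=((x,c)-\zeta_n)/w_n$, which lies in $[-1,1]^{m+1}$. Then $\xi=(x,c)$ from that point on.

If *stop* never comes, the infinite play is completed in finite time, with $Y=0$, $\psi=0$ and $\xi=(x,c)$. He then rests.

In both cases $\xi=(x,c)$ after time $20S<T_1$. All the costs incurred vanish, and the velocities are uniformly bounded. ■

### 4.3. *The maximizer*

Let $c_*$ be the claim at time $1/3$. After that time reset costs at least $1/3$. Its total weight is therefore at most $3P$, and

$$|c(\tau)-c_*|\le12P\qquad(\tau\ge1/3). \tag{4.1}$$

**THEOREM G2.** There are constants $K$ and $n_0$ with the following property. For every $n\ge n_0$, the maximizer has a strategy, with $v=0$ until time $1/3$, such that from each state of $\Omega$, for $T\ge T_0$ and against every control,

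$$P\le128^{-n}\quad\Longrightarrow\quad\varphi(x)-c_*\le K\,128^{-n}.$$

*Proof.* His plan in the discrete game is to stop after exactly $n$ digits, and to force rejection if the word is not admissible.

To carry it out he keeps a *pointer*, placed on $e_0$ at time $1/3$. The *nominal mass* at the end of a path starting with $e_0$ is the product of the factors, 1 or $1/2$, by which its edges multiply mass. When the pointer is on an edge ending at $q$, it moves to an edge $(q,r)$ as soon as $\mu_r$ is at least one eighth of the nominal mass at $r$. Ties are broken in a fixed order. He moves it at most as many times as a play following his plan can have edges before the accepting loop.

Whenever the pointer moves onto the second edge of an arc, he starts moving $y$ at unit speed towards the target $2\sigma\nu$, and holds it there on arrival. Here $\nu$ is the nominal mass and $\sigma$ is the sign of the edge that his plan chooses at the end of this arc. If the plan prescribes no choice there, $\sigma=0$. This defines a nonanticipative strategy.

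Assume $P\le128^{-n}$. Below, $C$ denotes constants independent of $n$, $T$, the initial state and the control. The symbol $o(\cdot)$ refers to $n\to\infty$, with the same uniformity.

Let $\lambda$ be $\ell_*$ plus the least of the mode costs. Then $\lambda\le\pi$, and $\lambda$ is uniformly Lipschitz in time on $[0,T_1+7]$. On that interval, therefore,

$$\lambda\le C\sqrt P=o(2^{-n}). \tag{4.2}$$

**PROPOSITION 1.** For $n$ large, there are times $t_0<\dots<t_I$, with $t_0\in[1/3,2/3]$ and $t_I\ge T_1+2$, edges $e_i=(p_i,p_{i+1})$, and numbers $\delta_i\ge0$ with the following properties. The edges form a legal play that follows the maximizer's plan. Let $Z_i$ be the exact data of this play at $p_i$, and put

$$\nu_i=\mu(Z_i),\qquad\hat Z_i=Z_{e_i}(t_i),\qquad\epsilon_i=\delta_{i-1}+\delta_i .$$

Then:

(a) at time $t_i$, $\ell_{e_i}\le\delta_i$ and $\mu_{p_{i+1}}\ge\nu_{i+1}/4$;

(b) $\nu_i/3\le t_i-t_{i-1}\le4\nu_i$, and the modes other than $e_{i-1}$ and $e_i$ have total weight at most $C\epsilon_i$ on $[t_{i-1},t_i]$;

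(c) $|\hat Z_0-Z_0|\le\delta_0$ and $|\hat Z_i-M_{e_{i-1}}\hat Z_{i-1}|\le C\epsilon_i$;

(d) $\sum_i\nu_i\delta_i\le CP$.

*Proof of the proposition.* On $[1/3,2/3]$ every mode except $e_0$ costs at least $1/3$. By (4.2), $e_0$ is the cheapest mode throughout that interval. Choose $t_0$ in it with $\lambda\le\delta_0:=3P$.

Suppose the construction has been made up to $i$, with $t_i<T_1+2$. Since the play follows the plan, its masses are at least $2^{-n}$. By (c), (d) and lemma 2(iii),

$$\sum_{j\le i}\delta_j\le C2^nP,\qquad|\hat Z_i-Z_i|\le C\,32^nP=o(2^{-n}). \tag{4.3}$$

Write $e=e_i=(p,q)$, $\nu=\nu_{i+1}$ and $\theta=\nu/\nu_i\in\{1,1/2\}$.

*The mass leaves $q$.* Call a mode *remote* if it is not an edge incident to $q$. Let $a(\tau)$ be the total weight, on $[t_i,\tau]$, of the edges leaving $q$. Let $t'$ be the first time at which $a=2\nu/3$, or $\mu_q=\nu/10$, or $\tau=t_i+4\nu$.

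On $[t_i,t']$ each remote mode costs at least $\nu/10$. The remote modes thus have weight at most

$$\frac{10}\nu\int_{t_i}^{t'}\pi\,d\tau=o(\nu). \tag{4.4}$$

Mode $e$ preserves $\theta\mu_p+\mu_q$, and the other edges entering $q$ increase it. By (a) and (4.3),

$$\mu_q\ge\nu/4-a-o(\nu),\qquad\theta\mu_p+\mu_q\ge\nu-a-o(\nu).$$

By (4.2), the cheapest mode at any time of $[t_i,t']$ is an edge incident to $q$, of cost $o(\nu)$. If it enters $q$, the successors of $q$ have mass $o(\nu)$, and so $a=o(\nu)$. If it leaves $q$, then $\mu_p=o(\nu)$. In either case $\mu_q>\nu/10$.

All masses are at least $-o(\nu)$, again by (4.2). The edges entering $q$ therefore have total weight at most $\mu_p(t_i)+o(\nu)\le3\nu/2+o(\nu)$. Adding all the weights gives $t'-t_i<4\nu$. Hence $a(t')=2\nu/3$.

*Only one outgoing edge matters.* Put

$$\delta_{i+1}=\frac3\nu\int_{t_i}^{t'}\pi\,d\tau .$$

The part of $[t_i,t']$ where $a\ge\nu/3$ has length at least $\nu/3$. Choose $t_{i+1}$ in it with $\lambda\le\delta_{i+1}$. The cheapest mode at that time is an edge $e_{i+1}=(q,r)$ leaving $q$.

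By (4.4), the remote modes have weight at most $4\delta_{i+1}$ on $[t_i,t_{i+1}]$. Consider an edge incident to $q$ other than $e_i$ and $e_{i+1}$. The mass at its other endpoint is at most $\delta_i$ in absolute value at time $t_i$, and at most $\delta_{i+1}$ at time $t_{i+1}$. The edge changes that mass in one direction only, by at least half its weight. All other changes of that mass come from remote modes. So the edge has weight at most $C\epsilon_{i+1}$. This proves (b), and (a) follows.

The vector

$$M_eY_p+Y_q+M_{e_{i+1}}^{-1}Y_r$$

is preserved by both $e_i$ and $e_{i+1}$. It equals $M_e\hat Z_i+O(\delta_i)$ at time $t_i$, and $\hat Z_{i+1}+O(\delta_{i+1})$ at time $t_{i+1}$. This proves (c).

If $i\ge1$, we have $\mu_p\ge\nu_i/10$ throughout the interval defining $\delta_i$, whereas $\mu_p(t_{i+1})=o(\nu)$. That interval therefore ends before $t_{i+1}$. Thus the intervals defining $\delta_1,\delta_2,\dots$ cover almost every time at most twice, which proves (d).

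*The edge is legal.* Estimate (4.3) now holds at index $i+1$, since it involves only the matrices of $e_0,\dots,e_i$. With (a), it gives $\operatorname{dist}(Z_{i+1},\mathscr C_{e_{i+1}})=o(\nu)$. Lemma 2(ii) shows that $e_{i+1}$ is legal.

*The edge follows the plan.* By (a) and (b), for $1\le j\le i+1$,

$$|Y_{r'}|\le C\epsilon_j\quad\text{on }[t_{j-1},t_j],\qquad r'\notin\{p_{j-1},p_j,p_{j+1}\}. \tag{4.5}$$

By (4.2) the pointer does not move before $t_0$. By (4.5), (a) and induction, as long as it is in use it moves onto $e_j$ during $(t_{j-1},t_j]$, and no further before $t_j$.

Suppose that $e_{i+1}$ begins an arc. The current target was then set by time $t_{i-18}$, and

$$t_{i+1}-t_{i-18}\ge19\nu/3>6\nu .$$

The motion of $y$ began at the previous target, or at its initial value, so with $|y|\le4\nu$. Hence $y(t_{i+1})=2\sigma\nu$. If $\sigma\ne0$, the edge of sign $-\sigma$ cannot be $e_{i+1}$, because its cost would be at least $\nu-o(\nu)>\delta_{i+1}$.

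This completes the induction step. Each step lasts at least $2^{-n}/3$, so time $T_1+2$ is reached after finitely many steps.

**PROPOSITION 2.** The play of proposition 1 writes an admissible word of length $n$, and

$$|\xi(\tau)-\zeta_n|\le w_n+CP\qquad(T_1\le\tau\le T_1+2).$$

*Proof of the proposition.* By (b) and lemma 2(i), all edges preceding the accepting loop have $t_i<T_1$. So the play enters that loop. Since it follows the plan, its word has length $n$ and is admissible.

We have $|\xi(t_0)|\le3P$, and reset has weight at most $3P$. By the definition of $\ell_*$,

$$\operatorname{dist}\Big(\xi(\tau),\ \sum_p\Big(\int_{t_0}^\tau\kappa_p\Big)D_p\Big)\le CP. \tag{4.6}$$

The vertices and intervals covered by (4.5) contribute at most $C\sum_j\nu_j\epsilon_j\le CP$. It remains to evaluate the $n+1$ passages through a vertex $p=p_i$ belonging to a digit or to *stop* as its middle vertex. Each takes place on $H=[t_{i-2},t_{i+1}]$.

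Let $\nu$ and $\omega$ be the first two coordinates of $Z_i$, and put $\gamma=\sum_{j\le i+1}\delta_j$. Let $\mu^-$ be the total mass at $p_{i-2},p_{i-1}$, and $\mu^+$ the total mass at $p_{i+1},p_{i+2}$.

All the matrices act diagonally on the first two coordinates, with factors at most 1. The edges $e_{i-2},\dots,e_{i+1}$ have identity matrices. Hence (a), (b) and (c) give, on $H$,

$$\sum_r\omega(Y_r)=\omega+O(\gamma),\qquad\mu^-+\mu_p+\mu^+=\nu+O(\gamma).$$

No edge meets both pairs of vertices, and negative masses are charged by $\ell_*$. Therefore $|\min(\mu^-,\mu^+)|\le C\lambda$. Set

$$s=\mu_p+2\mu^+,\qquad F(s)=\big(\min\{\omega,\ s,\ 2\nu-s\}\big)_+ .$$

Since $2\nu-s=\mu_p+2\mu^-+O(\gamma)$, we obtain

$$\kappa_p=F(s)+O(\pi+\gamma).$$

The variable $s$ goes from $O(\gamma)$ to $2\nu+O(\gamma)$. Its speed is 1 in the modes $e_{i-1}$ and $e_i$, and 0 in the modes $e_{i-2}$ and $e_{i+1}$. The remaining modes have weight $O(\gamma)$. Moreover $\kappa_p\le2\nu$, and every mode other than $e_{i-1}$ and $e_i$ costs at least $\kappa_p/6$. As $H$ has length at most $12\nu$, it follows that

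$$\int_H\kappa_p=\int_HF(s)\,\dot s+O\Big(\int_H\pi+\nu\gamma\Big)=2\nu\omega-\omega^2+O\Big(\int_H\pi+\nu\gamma\Big).$$

The main term is $w_j$ for the $j$th digit, and $w_n$ for *stop*.

The intervals $H$ are disjoint, and $\nu$ is halved from each digit to the next. Exchanging the order of summation, the sum of the terms $\nu\gamma$ over all passages is at most $C\sum_j\nu_j\delta_j\le CP$. The total error is thus $O(P)$, with no factor depending on $n$. Substitution in (4.6) proves the proposition.

Finally, the last term of $\ell_*$ gives a time in $[T_1+1,T_1+2]$ at which $|\xi-(x,c)|\le P$. By (4.1) and proposition 2,

$$|\zeta_n-(x,c_*)|\le C\,128^{-n}.$$

The word is admissible, so (3.1) yields the theorem. ■

### 4.4. *Proof of theorem 1*

The maximizer waits until time $1/3$ and looks at $g=\varphi(x)-c_*$. The speed bound on $c$ gives $g\le8$ for $\rho$ small.

If $g>0$, he takes the least $n\ge n_0$ with $K128^{-n}<g$, and plays the strategy of theorem G2. This forces $P>128^{-n}$. By the choice of $n$,

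$$g\le K'P,\qquad K'=\max\{128K,\ 8\cdot128^{n_0}\}.$$

If $g\le0$, this inequality holds whatever he does. Choose $\Lambda\ge K'+12$. By (4.1),

$$J\ge c_*-12P+\Lambda P\ge c_*+g=\varphi(x).$$

Together with theorem G1, this verifies hypotheses A, with $w=\varphi(x)$ and with $\mathscr R$ the set of reset actions. The only drift is the term $\psi$ in $\dot\xi$, so $A^2=0$. Theorem A completes the proof. ■

## 5. APPLICATION TO THE THEOREM OF DANSKIN

Let $\mathscr L$ be the set of 1-Lipschitz functions on $\mathbb R^m$ that vanish at 0, with the topology of locally uniform convergence. For a maximum of smooth functions, the difference quotients at a point converge to a single sublinear function. Typical Lipschitz functions behave in the opposite way (compare [22]). Theorem 1 transfers that behaviour to a game.

**THEOREM D.** For every $m\ge1$ there exist a game satisfying hypotheses LQ, a number $T_0$, a nonempty open set $\mathscr O\subset\mathbb R^m\times\mathbb R^{N-m}$ and a dense $G_\delta$ subset $\mathscr E$ of $\mathscr O$, such that the following holds for $T\ge T_0$.

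(i) For $X\in\mathscr E$, the cluster points as $r\to0^+$ of the functions

$$(h,h')\mapsto\frac1r\big[\bar J(T,X+r(h,h'))-\bar J(T,X)\big]$$

are all the functions $f(h)$ with $f\in\mathscr L$. In particular, there is no directional derivative at $X$ in any direction with $h\ne0$.

(ii) The set $\mathscr E$ has Hausdorff dimension $N$ in every nonempty open subset of $\mathscr O$.

(iii) On no nonempty open subset of $\mathscr O$ does the gradient of $\bar J(T,\cdot)$ belong to a Sobolev space $W^{s,1}$ with $0<s<1$, or have bounded variation.

*Proof.* By theorem 1 it suffices to construct a function $\varphi$, computable in polynomial time, with the corresponding properties on $(0,1)^m$. We then take products with $\mathscr Z$.

Let $\mathscr F$ consist of the functions $\min_j(a_j+\theta|x-x_j|)$ that vanish at 0, with finitely many dyadic $a_j,x_j$ and dyadic $\theta\in[0,1)$. This family is countable and dense in $\mathscr L$. Choose a sequence $g_k\in\mathscr F$ in which each member of $\mathscr F$ occurs infinitely often. By inserting the zero function where necessary, we may assume that $g_k$ is $(1-2^{-k})$-Lipschitz and can be written down in time polynomial in $k$.

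Put $R_k=2^{-4^k}$ and $r_k=8^{-k}R_k$. Let $a=a_k(x)$ be a point of $2R_k\mathbb Z^m$ nearest to $x$, and let $b=2^{-k}(R_k-|x-a|)$. Starting from $\varphi_0=0$, define

$$\varphi_k(x)=\operatorname{median}\Big\{\varphi_{k-1}(x)-b,\ \ \varphi_{k-1}(x)+b,\ \ \varphi_{k-1}(a)+r_kg_k\Big(\frac{x-a}{r_k}\Big)\Big\}.$$

The function $b$ vanishes on the boundaries of the lattice cells. By induction, $\varphi_k$ is $(1-2^{-k})$-Lipschitz, and $|\varphi_k-\varphi_{k-1}|\le R_k$. Let $\varphi=\lim\varphi_k$.

Accuracy $2^{-n}$ is reached at an index with $4^k=O(n)$. Evaluating $\varphi_k$ takes $O(2^k)$ recursive calls on dyadic numbers of polynomial length. So $\varphi$ is computable in polynomial time.

The median is its third entry when $|x-a|\le4^kr_k/3$, since then $2|x-a|\le b$. Also $|\varphi-\varphi_k|\le2R_{k+1}=o(r_k)$. Let

$$E_k=\{x:\ |x-a_k(x)|<2^{-k}r_k\}.$$

Uniformly for $x\in E_k$ and $|h|\le k$, we obtain

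$$\frac1{r_k}\big[\varphi(x+r_kh)-\varphi(x)\big]=g_k(h)+o(1). \tag{5.1}$$

Let $E$ be the set of points which, for each $f\in\mathscr F$, lie in $E_k$ for infinitely many $k$ with $g_k=f$. Any union of infinitely many $E_k$ is open and dense, so $E$ is a dense $G_\delta$ set. Now (i) follows from (5.1).

For (ii), call *cubes of order $k$* the closed cubes of side $16^{-k}R_k$ centred at points of $2R_k\mathbb Z^m$. They lie in $E_k$. Start from one of high order inside a given open set, and retain at each order the cubes contained in a retained cube of the previous order. The limit set lies in $E$.

Each cube of order $k$ contains at least $(16^{-k}R_k/4R_{k+1})^m$ cubes of order $k+1$. Dividing a unit mass equally at each stage, a cube of order $k$ receives at most $R_k^m2^{O(k^2)}$. A set of diameter $\delta\in[R_k,R_{k-1}]$ meets $O((\delta/R_k)^m)$ such cubes. Its mass is thus at most $\delta^m2^{O(k^2)}=\delta^{m-o(1)}$. By the mass distribution principle, the limit set has dimension $m$.

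For (iii), suppose that the gradient of $\varphi$ belongs to $W^{s,1}$ near a closed cube $Q$. Then, for a unit vector $h$,

$$\int_Q|\varphi(x+rh)-2\varphi(x)+\varphi(x-rh)|\,dx=O(r^{1+s}).$$

Take $r=r_k$ along the indices with $g_k=|\cdot|/2$. By (5.1), the integral is at least a positive constant times $16^{-km}r_k$. This is a contradiction, because $r_k^s=o(16^{-km})$. Finally, functions of bounded variation belong locally to $W^{s,1}$. ■

Theorem 1 also determines the sections of the winning sets. Call a set $K\subset[0,1]^m$ *effectively closed* if it is obtained by removing from the cube a family of rational open boxes listed by an algorithm.

**COROLLARY.** A set $K\subset[0,1]^m$ has the form

$$K=\{x\in[0,1]^m:\ \bar J(T,(x,z))\le0\},$$

for some game satisfying hypotheses LQ and some rational $T$ and $z$, if and only if it is effectively closed. In particular, there is one such game, with a fixed horizon, for which no algorithm decides whether $\bar J\le0$ at a given rational state.

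*Proof.* Let $K$ be effectively closed, and suppose that the box $Q_j$ is listed at step $n_j$. Following a standard device [21], put

$$\varphi(x)=\sup_j\,2^{-n_j}\min\{1,\operatorname{dist}(x,\mathbb R^m\setminus Q_j)\},$$

with $\varphi=0$ if the list is empty. This function is nonnegative and Lipschitz, and its zero set in the cube is $K$. Running the list for $n$ steps computes it within $2^{-n}$. So theorem 1 applies.

Conversely, monotone difference schemes approximate the value with an error of the order of the square root of the mesh [23]. The value is thus computable and Lipschitz on the cube, and one can list rational boxes exhausting the set where it is positive.

For the last assertion, take $m=1$ and let $K$ consist of 0 and of the points $2^{-j}$ for which the $j$th Turing machine does not halt. ■
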